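\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\tOrd}{\widetilde{\mathrm{O}}}

\title{Exact Greedy MAP Inference for Determinantal Point Processes\\ in Nearly Linear Smoothed Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy selection is the standard method of maximum a posteriori (MAP) inference for determinantal point processes (DPPs). To choose $k$ of $n$ items with $d$-dimensional features, the lazy and fast greedy algorithm of Hemmi et al.\ needs $\Ord((n+k^2)d)$ time in its best case and $\Omega(knd)$ time in its worst case. We ask whether some algorithm attains the best-case bound on every instance whose item qualities carry a little noise. The answer is yes, up to logarithmic factors. Take arbitrary polynomially bounded feature vectors and perturb only their lengths, by random factors in $[1,1+\sigma]$. With high probability, our algorithm returns the \emph{exact} greedy sequence of the resulting instance, in expected time $\tOrd((n+k^{1.75})d/\sigma)$. If the kernel matrix is given instead, the time is $\tOrd((n+k^{1.75})k/\sigma)$, and $\Omega(nk)$ entries must be read. The algorithm is lazy about precision. It assembles marginal gains from reusable sketches of many sizes, whose total cost is nearly linear because the matrix-multiplication exponent is below $5/2$.
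\end{abstract}

\section{Introduction}\label{sec:intro}
A determinantal point process (DPP) describes each of $n$ items by a vector in $\R^d$, whose length is the quality of the item, and weights a subset by the squared volume that its vectors span~\cite{KT12}. The problem of finding the heaviest subset, called \emph{maximum a posteriori} (MAP) inference, is NP-hard~\cite{KLQ95}. Applications therefore use the greedy algorithm (\textsc{Greedy}), which adds the item of largest marginal gain up to $k$ times.

Chen et al.~\cite{CZZ18} implemented \textsc{Greedy} in $\Ord(knd)$ time by growing a Cholesky factor (\textsc{FastGreedy}). Hemmi et al.~\cite{HOSFI22} noticed that the rows of this factor can be updated on demand, as in Minoux's lazy evaluation~\cite{Min78}. Their \textsc{LazyFastGreedy} takes $\Ord((n+k^2)d)$ time if only the selected rows are ever updated, and $\Ord(kn(d+\log n))$ time in the worst case. They also observed a speed-up on instances where almost no entry was skipped, and traced it to postponed updates being carried out in blocks.

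For large $n$, the two bounds differ by a factor of $k$, and the smaller one is just the time to read the input. Does the smaller bound require a lucky instance, or can it be attained on \emph{every} instance after a slight perturbation? Qualities are typically noisy scores, so we study this question by smoothed analysis~\cite{ST04} with noise in the qualities alone. The directions of the vectors remain adversarial. We insist on the exact greedy sequence of the perturbed instance, although the best two gains in a step may be much closer to each other than the noise level.

\textbf{Our main contribution} is an algorithm, \textsc{LazySketchGreedy}, that answers this question affirmatively. In the following summary, $\sigma\in(0,1]$ is the noise level, $2^R$ bounds the squared lengths of the vectors, and $\omega$ is the exponent of the matrix-multiplication algorithm used. For polynomially bounded inputs, $R$ is logarithmic.

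\begin{enumerate}
\item For $\omega\le 5/2$, \textsc{LazySketchGreedy} finds the exact greedy sequence with high probability in expected time
\[
 \tOrd\Bigl(\frac{R}{\sigma}\bigl(n+\sqrt{n}\,k^{\omega-3/2}\bigr)d\Bigr)\le \tOrd\Bigl(\frac{R}{\sigma}\bigl(n+k^{2\omega-3}\bigr)d\Bigr)
\]
(Theorem~\ref{thm:main}). Suppose that $R/\sigma$ is polylogarithmic. Then the time is $\tOrd(nd)$ for $k\le n^{0.57}$, since $\omega<2.372$ is attainable~\cite{ADVXXZ25}. The recently announced exponent $9/4$~\cite{OAI26} extends this range to $k\le n^{0.66}$. With schoolbook multiplication, the same algorithm takes $\tOrd(\sqrt{k}\,nd)$ time for $k\le\sqrt n$.
\item If we can only read entries of the kernel matrix, the same bounds hold with $k$ in place of $d$ (Theorem~\ref{thm:L}).
\item Computing the greedy sequence requires $\Omega(nk)$ kernel entries even for $\sigma=1$ (Proposition~\ref{prop:entries}). Thus our $\tOrd(nk)$ bound is optimal up to logarithmic factors, and noise does not give \textsc{LazyFastGreedy} itself a bound below $knd$. For $\sigma=\Theta(k^{-4})$ the problem encodes triangle detection (Proposition~\ref{prop:triangle}), which is an obstacle to removing the noise.
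\end{enumerate}
These are asymptotic results in exact arithmetic. We have not optimized the constants and make no claim about practical speed.

\subsection{Related work}
\textsc{Greedy} selects the pivots of Cholesky factorization with complete pivoting, which are also those of Businger--Golub QR factorization~\cite{BG65,IS26}. Our results therefore apply to these pivot sequences. To our knowledge, the best published bounds for computing them are $\Ord(knd)$ from the vectors and $\Ord(k^2n)$ from a precomputed kernel~\cite{CZZ18,HOSFI22}. Armstrong and Damle~\cite{AD25} recover the exact pivots with lazy blocked updates, and they report large gains when the column norms decay rapidly. Other fast methods use approximate scores and can select different items~\cite{HKPS17,DG17,MQHG17,LQSWZ23}.

Several of our ingredients are borrowed. Decreasing thresholds were used for submodular maximization in~\cite{BV14}. Refining an estimate only until a decision is certain is the principle of successive elimination~\cite{EMM06}; it has been used to reproduce the decisions of $k$-medoids heuristics~\cite{Tiw20} and, with quadrature bounds, of the double greedy algorithm for log-determinants~\cite{LSJ16}. Estimating small differences with low relative accuracy underlies multilevel Monte Carlo~\cite{Gil08} and the difference estimators of Woodruff and Zhou~\cite{WZ21}. Our probabilistic analysis exposes one perturbation at a time, following Beier and V\"ocking~\cite{BV06}. What we add is a way to share and batch the estimates across the adaptive steps of \textsc{Greedy} so that their total cost is nearly linear.

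\section{Background}\label{sec:background}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The submatrix of $L$ with rows $I$ and columns $J$ is $L[I,J]$, a colon stands for all indices, and $L[I]=L[I,I]$. Real arithmetic, square roots, and comparisons have unit cost.

Fix any $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $\Ord(m^\omega)$ time. The inverse and the Cholesky factor of a positive definite matrix can be computed within the same bound~\cite{BH74}. Consider a matrix product whose three dimensions are $s$, $p$, and $m$ in any order, where $1\le s\le p$. Cutting it into $s\times s$ blocks, we can compute it in time
\begin{equation}\label{eq:mm}
 \Ord\bigl((m+s)\,p\,s^{\omega-2}\bigr).
\end{equation}

\paragraph{DPP MAP inference.}
An instance consists of $B=[\phi_1,\dots,\phi_n]\in\R^{d\times n}$ and $k\le\min\{n,d\}$. Its kernel is $L=B^\top B$, and its objective is $\log\det L[S]$ subject to $|S|\le k$. As in~\cite{HOSFI22}, we distinguish the \emph{$B$-input} setting from the \emph{$L$-input} setting, in which $B$ is hidden and an entry of $L$ can be read in constant time. We are given an integer $R\ge1$ with $\|\phi_i\|^2\le2^R$ for all $i$. The notation $\tOrd$ hides factors polynomial in $\log(nR)$.

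\paragraph{Smooth instances.}
Let $0<\sigma\le1$. A random instance with nonzero vectors is \emph{$\sigma$-smooth} if, for each $i$, the conditional distribution of $\log\|\phi_i\|^2$ given $\phi_i/\|\phi_i\|$ and $(\phi_j)_{j\ne i}$ has a density bounded by $1/\sigma$. The parameters $n,d,k,R$ are not random. For example, arbitrary nonzero vectors multiplied by independent uniform factors from $[1,1+\sigma]$ form a $\sigma$-smooth instance. Our algorithm knows neither $\sigma$ nor the unperturbed vectors.

\subsection{Greedy algorithm and residuals}
Suppose that $j_1,\dots,j_t$ have been selected, and let $q_1,\dots,q_t$ be the Gram--Schmidt orthonormalization of their vectors. Define the \emph{residuals} and their maximum by
\[
 r_i^{(t)}=\|\phi_i\|^2-\sum_{t'=1}^{t}\langle q_{t'},\phi_i\rangle^2,\qquad \theta_t=\max_{i\in[n]}r_i^{(t)} .
\]
Both are non-increasing in $t$. Selected items have residual zero, and any other item $i$ has marginal gain $\log r_i^{(t)}$~\cite{CZZ18}. As in~\cite{HOSFI22}, \textsc{Greedy} stops if $t=k$ or $\theta_t\le1$. Otherwise, it selects the smallest index $j_{t+1}$ attaining $\theta_t$, and we call $\theta_t$ the \emph{value} of $j_{t+1}$. The output $j_1,j_2,\dots$ is the \emph{greedy sequence}. \textsc{FastGreedy} computes it in $\Ord(knd)$ time from $B$ and in $\Ord(k^2n)$ time from $L$.

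\subsection{Sketching}
A \emph{sign matrix} has independent uniform $\pm1$ entries. We need two standard facts. The first is a direct variance calculation, and the second follows from the inequalities of Chebyshev and Hoeffding.

\begin{prop}[see \cite{AMS99}]\label{prop:sketch}
\textup{(i)} If $G$ is a sign matrix with $s$ rows and $y$ is a fixed vector, then $\|Gy\|^2/s$ has mean $\|y\|^2$ and variance at most $2\|y\|^4/s$.
\textup{(ii)} If $\Ex(X-x)^2\le4\tau^2/s$ and $s\ge16/\delta^2$, then the median of $\nu$ independent copies of $X$ is within $\delta\tau$ of $x$ with probability at least $1-\ee^{-\nu/8}$.
\end{prop}

\section{Lazy and sketched greedy algorithm for the $B$-input setting}\label{sec:B}
We first explain the idea informally, taking $R$ and $\sigma$ to be constants. Only about $\varepsilon n$ unselected items ever come within a factor $1-\varepsilon$ of the maximum residual. They need sketches with about $\varepsilon^{-2}$ rows. By \eqref{eq:mm}, sketching all of them once costs about
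\[
 \varepsilon n\cdot d\cdot\varepsilon^{-2(\omega-2)}=nd\,\varepsilon^{5-2\omega},
\]
which is at most $nd$ for $\omega\le5/2$. However, such a sketch becomes outdated whenever the maximum drops by a factor $1-\varepsilon$, and renewing it $1/\varepsilon$ times is too expensive.

We therefore keep the large sketch and estimate only the subsequent decrease of the residual. An item that is close to the maximum now cannot have lost much more than the maximum has, because it was never above the maximum. Hence its decrease is small, and a small sketch suffices to estimate it. The algorithm does this at all scales at once.

\subsection{Decomposition of residuals over windows}
Let $H=\lceil\log_2(nk^2)\rceil+2$. We arrange intervals, called \emph{windows}, in $R$ complete binary trees of depth $H$. The roots, of depth $0$, are $(2^{p-1},2^p]$ for $p\in[R]$. The children of a window are its upper and lower halves. We write $v=(\alpha_v,\beta_v]$ and $|v|=\beta_v-\alpha_v$. A window of depth $\ell$ satisfies $|v|\le2^{-\ell}\beta_v$ and $2|v|\le\beta_v$, and the latter is an equality for roots.

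In the greedy sequence, let $t_v$ be the number of items with value above $\beta_v$, and $k_v$ the number with value in $v$. We call $v$ \emph{live} if $t_v<k$. For a live $v$, either \textsc{Greedy} next selects an item of value at most $\beta_v$, or it stops with $\theta_{t_v}\le1$. In both cases $\theta_{t_v}\le\beta_v$, so the \emph{gap}
\[
 g_{v,i}=\beta_v-r_i^{(t_v)}
\]
is non-negative for every item $i$. Note that $g_{v,i}<|v|$ is equivalent to $r_i^{(t_v)}>\alpha_v$.

We attach a matrix $Q_u$, a size $b_u$, and numbers $x_{u,i}$ to each window $u$:
\begin{align*}
 Q_u&=[q_1,\dots,q_{t_u}], & b_u&=k, & x_{u,i}&=r_i^{(t_u)} &&\text{if $u$ is a root},\\
 Q_u&=[q_{t_w+1},\dots,q_{t_u}], & b_u&=t_u-t_w, & x_{u,i}&=\|Q_u^\top\phi_i\|^2 &&\text{if $u$ has parent $w$}.
\end{align*}
An upper child has $b_u=0$, and a lower child with sibling $u'$ has $b_u=k_{u'}$. Hence the sizes at each positive depth sum to at most $k$, and
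\begin{equation}\label{eq:blocks}
 \sum_u b_u^{\omega-1}\le(R+H)k^{\omega-1}.
\end{equation}

\begin{obs}\label{obs:decomp}
Let $v_0,\dots,v_\ell=v$ be the path from a root to a live window $v$. For every item $i$,
\[
 r_i^{(t_v)}=x_{v_0,i}-\sum_{a=1}^{\ell}x_{v_a,i}
 \qquad\text{and}\qquad
 x_{v_a,i}\le2|v_a|+g_{v,i}\quad(a=1,\dots,\ell).
\]
\end{obs}
\begin{proof}
Put $u=v_a$ and $w=v_{a-1}$. Then $x_{u,i}=r_i^{(t_w)}-r_i^{(t_u)}$, so the sum telescopes. Since $w$ is live and $t_u\le t_v$, we have $x_{u,i}\le\beta_w-r_i^{(t_v)}=\beta_w-\beta_v+g_{v,i}\le|w|+g_{v,i}$. Finally, $|w|=2|u|$.
\end{proof}

\subsection{Algorithm}
Let $h=\lceil\frac12\log_2(n/k)\rceil$. We use precision levels $c=0,\dots,h$ and the parameters
\[
 \delta_c=\frac{2^{-c}}{16(H+1)}\quad(c\ge0),\qquad s_c=\frac{16}{\delta_c^2}=\tOrd(4^c)\quad(c<h),\qquad s_h=\infty .
\]
For each window $u$ and level $c$, an initially empty table $T_{u,c}$ stores estimates $T_{u,c}[i]$ of $x_{u,i}$. Only the tables of the current window and its ancestors are in use at any time, so $(H+1)(h+1)$ arrays of length $n$ with time stamps suffice.

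The subroutine $\textsc{Fill}(u,c,A)$ creates, in one batch, the entries for those $i\in A$ that are not yet in $T_{u,c}$. If there are such items, it distinguishes three cases.
\begin{itemize}
\item If $b_u=0$, it stores zeros. The vector $p_{u,i}$ below is implicitly zero.
\item If $1\le b_u\le s_c$, it computes $Q_u^\top\phi_i$, stores $x_{u,i}$ exactly, and also stores $p_{u,i}=Q_uQ_u^\top\phi_i$.
\item If $s_c<b_u$, it draws a fresh sign matrix $G$ with $s_c$ rows. It forms $W=G-(GQ_u)Q_u^\top$ if $u$ is a root and $W=GQ_u^\top$ otherwise, and computes $\|W\phi_i\|^2/s_c$. It stores the median of $\nu=\Theta(\log(nR))$ independent repetitions.
\end{itemize}
In particular, the entries of level $h$ are exact. By \eqref{eq:mm}, a call that creates $m\ge1$ entries takes
\begin{equation}\label{eq:fill}
 \tOrd\bigl(md\min\{s_c,b_u\}^{\omega-2}+d\,b_u^{\omega-1}\bigr)
\end{equation}
time, apart from $\Ord(|A|)$ table accesses. We call an entry \emph{accurate} if $|T_{u,c}[i]-x_{u,i}|$ is at most $\delta_c\beta_u$ when $u$ is a root, and at most $\delta_cx_{u,i}$ otherwise.

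Algorithm~\ref{alg:main} sweeps the windows from high values to low values and passes a shrinking list of candidates down the trees. To \emph{fall back} means to discard all work and return the output of \textsc{FastGreedy}. Besides Line~\ref{line:fallback}, the algorithm falls back as soon as it has spent $knd$ operations. Thus it always ends in $\Ord(knd)$ time, and this cap increases the time of any execution by at most a constant factor.

\begin{algorithm}[tb]
\caption{\textsc{LazySketchGreedy}}\label{alg:main}
\begin{algorithmic}[1]
\State $t\gets0$
\For{$p=R,R-1,\dots,1$}
  \State $\textsc{Visit}\bigl((2^{p-1},2^p],[n]\bigr)$
\EndFor
\State \Return $j_1,\dots,j_t$
\Statex
\Function{Visit}{$v,A$}\Comment{$v_0,\dots,v_\ell=v$ is the path from the root}
  \State $\textsc{Fill}(v_a,c_a,A)$ with $c_a=\min\{\ell-a,h\}$, for $a=0,\dots,\ell$\label{line:fill}
  \State $\tilde r_i\gets T_{v_0,c_0}[i]-\sum_{a=1}^{\ell}T_{v_a,c_a}[i]$ for $i\in A$
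  \State $A'\gets\{i\in A:\beta_v-\tilde r_i\le\frac32|v|\}$
  \If{$A'=\emptyset$} \Return
  \EndIf
  \If{$\ell<H$}
    \State $\textsc{Visit}(\text{upper half of }v,A')$, then $\textsc{Visit}(\text{lower half of }v,A')$
  \ElsIf{$|A'|\ge2$}
    \State Fall back\label{line:fallback}
  \Else\Comment{$A'=\{i\}$}
    \State $\textsc{Fill}(v_a,h,\{i\})$ for $a=0,\dots,H$\label{line:exact}
    \State $z\gets\phi_i-\sum_{a=0}^{H}p_{v_a,i}$\label{line:z}
    \If{$\|z\|^2>\alpha_v$}
      \State $t\gets t+1$, $j_t\gets i$, $q_t\gets z/\|z\|$
      \If{$t=k$} halt and output $j_1,\dots,j_k$
      \EndIf
    \EndIf
  \EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

We refer to $A$ and $A'$ as the \emph{input} and \emph{output lists} of $v$.

\begin{lem}\label{lem:invariant}
As long as all created entries are accurate and the algorithm has not fallen back, every call $\textsc{Visit}(v,A)$ has the following properties.
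\begin{enumerate}
\item[\textup{(a)}] At its start, $v$ is live, exactly the first $t_v$ items of the greedy sequence have been selected, and $A$ contains every $i$ with $g_{v,i}<|v|$.
\item[\textup{(b)}] $\{i:g_{v,i}<|v|\}\subseteq A'\subseteq\{i:g_{v,i}<2|v|\}$.
\item[\textup{(c)}] The call selects exactly the items with values in $v$, in the greedy order.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction along the execution. The windows of the completed calls cover $(\beta_v,2^R]$, so property (c) of these calls shows that the first $t_v$ items have been selected. The algorithm has not halted, so $v$ is live. If $v$ is a root, then $A=[n]$. If $v$ has parent $w$ and $g_{v,i}<|v|$, then $r_i^{(t_w)}\ge r_i^{(t_v)}>\alpha_v\ge\alpha_w$, and (b) for $w$ gives $i\in A$. This proves (a).

For (b), fix $i\in A$ and write $g=g_{v,i}$. The terms of $\tilde r_i$ with $c_a=h$ are exact, and the others have $c_a=\ell-a$. By Observation~\ref{obs:decomp}, $\beta_{v_0}=2|v_0|$, and $|v_a|=2^{\ell-a}|v|$, we obtain
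\[
 \bigl|\tilde r_i-r_i^{(t_v)}\bigr|
 \le\sum_{a=0}^{\ell}\delta_{\ell-a}\bigl(2|v_a|+g\bigr)
 \le\frac{2(\ell+1)|v|+2g}{16(H+1)}\le\frac{|v|+g}{8}.
\]
If $g<|v|$, then $\beta_v-\tilde r_i<\frac54|v|$, and $i$ is kept. If $g\ge2|v|$, then $\beta_v-\tilde r_i\ge\frac{13}{8}|v|$, and $i$ is dropped.

For (c), if $A'=\emptyset$, then (b) gives $\theta_{t_v}\le\alpha_v$, so no value lies in $v$. If $A'\ne\emptyset$ and $v$ is not a leaf, (c) follows from (c) for the children. If $v$ is a leaf and $A'=\{i\}$, all other items have residual at most $\alpha_v$. Hence only $i$ can have its value in $v$, and it does so exactly when $r_i^{(t_v)}>\alpha_v$. The columns of $Q_{v_0},\dots,Q_{v_H}$ together are $q_1,\dots,q_{t_v}$. Thus $z$ is the component of $\phi_i$ orthogonal to these vectors, and $\|z\|^2=r_i^{(t_v)}$.
\end{proof}

\subsection{Running time on a fixed instance}
The cost of \textsc{LazyFastGreedy} is governed by the number of Cholesky entries that it computes~\cite{HOSFI22}. The corresponding quantity for our algorithm is a weighted count of near misses. For a window $u$ of depth $a$ and $0\le c\le H-a$, let $N(u,c)$ be the set of items $i$ such that
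\begin{itemize}
\item $g_{v,i}<2|v|$ for some live window $v\subseteq u$ of depth $a+c$, and
\item \textsc{Greedy} does not select $i$ with a value above $\alpha_u$.
\end{itemize}
Summing over all such pairs $(u,c)$, define
\[
 \Gamma=Rn+\sum_{u,c}2^c\,|N(u,c)| .
\]
We call an instance \emph{separated} if, for each $t<k$ reached by \textsc{Greedy}, at most one item has $r_i^{(t)}>(1-2^{1-H})\theta_t$. Neither notion depends on the random choices of the algorithm. Put $\eta=\max\{0,\omega-5/2\}$.

\begin{thm}\label{thm:fixed}
On every instance, the following holds with probability at least $1-n^{-2}$. Algorithm~\ref{alg:main} returns the greedy sequence, and if the instance is separated, it takes time
\[
 \tOrd\Bigl(d\,\Gamma k^{\eta}+d\bigl(2^{-h}\Gamma+2^hRk\bigr)k^{\omega-2}\Bigr).
\]
\end{thm}
\begin{proof}
At most $R2^{H+1}(h+1)n$ entries are created. Condition on the execution before a call to \textsc{Fill}, and suppose that all entries so far are accurate. By Lemma~\ref{lem:invariant}(a), the call uses the correct $Q_u$. Its randomness is fresh, so by Proposition~\ref{prop:sketch} each new entry is inaccurate with probability at most $\ee^{-\nu/8}$. For a suitable $\nu=\Theta(\log(nR))$, all entries are therefore accurate with probability at least $1-n^{-2}$. We assume this event from now on.

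The output is correct by Lemma~\ref{lem:invariant}(c), or by the correctness of \textsc{FastGreedy}. Every item in the output list of a leaf $v$ has $r_i^{(t_v)}>\beta_v-2|v|\ge(1-2^{1-H})\theta_{t_v}$. Hence Line~\ref{line:fallback} is never reached on a separated instance. It remains to bound the other work.

\emph{Number of batches.} Line~\ref{line:fill} creates entries in $T_{u,c}$ only at windows exactly $c$ levels below $u$. This is immediate for $c<h$. For $c=h$, the input list of any deeper window is contained in that of its ancestor $h$ levels below $u$, so it has no new item. Thus at most $2^c$ calls in Line~\ref{line:fill} create entries in $T_{u,c}$.

For the same reason, Line~\ref{line:exact} creates an entry in $T_{u,h}$ only if $u$ is fewer than $h$ levels above the leaves. This happens at most $2^h$ times for each $u$, and each time it costs $\tOrd(d\,b_u^{\omega-1})$ by \eqref{eq:fill} with $m=1$. By \eqref{eq:blocks}, these calls and the second terms of \eqref{eq:fill} for all other calls together cost $\tOrd(2^hRdk^{\omega-1})$.

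\emph{Number of entries.} Let $m_c$ be the total number of entries of level $c$ created in Line~\ref{line:fill}. Consider an item $i$ in the output list of a window $v$ that is $c$ levels below $u$. By Lemma~\ref{lem:invariant}(b), $g_{v,i}<2|v|\le\beta_v$. Its residual is thus positive, so $i$ was not selected with a value above $\beta_u$. Consequently, either $i\in N(u,c)$, or $i$ is one of the $k_u$ items with values in $u$.

The input list of a non-root window is the output list of its parent. For $c\ge1$, Line~\ref{line:fill} therefore creates at most $|N(u,c-1)|+k_u$ entries in $T_{u,c}$. In $T_{u,0}$, it creates $n$ entries if $u$ is a root, and at most $|N(w,0)|+k_w$ entries if $u$ has parent $w$. Since $\sum_uk_u\le(H+1)k$, we get
\[
 m_c\le2^{1-c}\,\Gamma+2(H+1)k\qquad(c=0,\dots,h).
\]

\emph{Cost of the entries.} The first terms of \eqref{eq:fill} for Line~\ref{line:fill} sum to $\tOrd\bigl(d\sum_cm_c\min\{s_c,k\}^{\omega-2}\bigr)$. For $c<h$, put $y=\min\{4^c,k\}$. Then $\min\{s_c,k\}=\tOrd(y)$ and
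\[
 2^{-c}y^{\omega-2}\le y^{\omega-5/2}\le k^\eta .
\]
So each level $c<h$ contributes $\tOrd(d\,\Gamma k^\eta+dk^{\omega-1})$. Level $h$ contributes $\tOrd(d\,2^{-h}\Gamma k^{\omega-2}+dk^{\omega-1})$.

Finally, the remaining work in a visit, including table accesses, is $\Ord(Hd|A|)$. The sizes of all input lists sum to $m_0$, so this work is $\tOrd(d(\Gamma+k))$ in total. Adding the bounds proves the theorem.
\end{proof}

\subsection{Smoothed running time}
The length of $\phi_i$ has no influence on the choices of \textsc{Greedy} until $i$ is selected. Hence, as this length grows, there is a single critical length at which $i$ first enters a given part of the greedy sequence. All near misses occur just below that length, however many steps this part contains. This lets us avoid a union bound over the $2^c$ windows in the definition of $N(u,c)$.

\begin{lem}\label{lem:smooth}
A $\sigma$-smooth instance satisfies $\Ex\,\Gamma\le5(H+1)^2Rn/\sigma$. It is separated with probability at least $1-1/(k\sigma)$.
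\end{lem}
\begin{proof}
Fix $i$ and condition on $\phi_i/\|\phi_i\|$ and $(\phi_j)_{j\ne i}$. Let $M\ge0$ be determined by the conditioning, and let $0<y\le1/2$. Since $-\log(1-y)\le2y$, smoothness gives
\begin{equation}\label{eq:anti}
 \Pr\bigl[\,1-y<\|\phi_i\|^2M\le1\,\bigr]\le2y/\sigma .
\end{equation}
Run \textsc{Greedy} on $[n]\setminus\{i\}$ with the same $k$, and mark the quantities of this \emph{reduced run} with primes. Let $\gamma_t$ be the squared distance from $\phi_i/\|\phi_i\|$ to the span of its first $t$ selected vectors. All these quantities are determined by the conditioning. If $i$ is not among the first $t$ items of the true run, then the reduced run begins with the same $t$ items, and $r_i^{(t)}=\|\phi_i\|^2\gamma_t$.

Let $u$ have depth $a$ and put $\ell=a+c$. We claim that
\begin{equation}\label{eq:miss}
 \Pr[\,i\in N(u,c)\,]\le2^{2-\ell}/\sigma .
\end{equation}
This is trivial for $\ell\le1$. For $\ell\ge2$, let
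\[
 M=\max\bigl\{\gamma_{t'_v}/\beta_v:\ v\subseteq u\text{ has depth }\ell\text{ and }t'_v<k\bigr\},
\]
with $M=0$ if the set is empty. Suppose that $i\in N(u,c)$. The items with values above $\alpha_u$ in the true run do not include $i$, so they also begin the reduced run, with the same values. After them, either $k$ items have been selected or all residuals are at most $\alpha_u$. The reduced run therefore has no further value above $\alpha_u$, and $t'_v=t_v$ for all $v\subseteq u$.

It follows that $\|\phi_i\|^2M$ is the maximum of $r_i^{(t_v)}/\beta_v=1-g_{v,i}/\beta_v$ over the live $v\subseteq u$ of depth $\ell$. All these gaps are non-negative, and one of them is less than $2|v|\le2^{1-\ell}\beta_v$. Hence $1-2^{1-\ell}<\|\phi_i\|^2M\le1$, and \eqref{eq:anti} proves \eqref{eq:miss}. There are $R2^a$ windows of depth $a$, so
\[
 \Ex\,\Gamma\le Rn+\sum_{a+c\le H}R2^a\cdot2^c\cdot n\cdot\frac{2^{2-a-c}}{\sigma}\le\frac{5(H+1)^2Rn}{\sigma}.
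\]

If the instance is not separated, there are $t<k$ and $i$ such that $r_i^{(t)}>(1-2^{1-H})\theta_t$ and an item other than $i$ attains $\theta_t$. Then $i$ is not among the first $t$ selected items, and $\theta'_t=\theta_t>0$. For a fixed pair $(i,t)$, this event has probability at most $2^{2-H}/\sigma$, by \eqref{eq:anti} with $M=\gamma_t/\theta'_t$ (or $M=0$ if this ratio is undefined). Summing over the $nk$ pairs gives at most $1/(k\sigma)$.
\end{proof}

\begin{thm}\label{thm:main}
On every instance, Algorithm~\ref{alg:main} takes $\Ord(knd)$ time and returns the greedy sequence with probability at least $1-n^{-2}$. On a $\sigma$-smooth instance, its expected running time is
\[
 \tOrd\Bigl(\frac R\sigma\bigl(nk^{\eta}+\sqrt n\,k^{\omega-3/2}\bigr)d\Bigr),\qquad\text{where }\eta=\max\{0,\omega-5/2\}.
\]
\end{thm}
\begin{proof}
Only the expected time remains to be shown. The event that the instance is not separated or the conclusion of Theorem~\ref{thm:fixed} fails has probability at most $1/(k\sigma)+n^{-2}$. Because of the cap, it contributes $\Ord(nd/\sigma)$ to the expectation. Otherwise the bound of Theorem~\ref{thm:fixed} applies. That bound is affine in $\Gamma$, so the claim follows from Lemma~\ref{lem:smooth} and $2^h=\Theta(\sqrt{n/k})$.
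\end{proof}

The forms stated in Section~\ref{sec:intro} follow from $\sqrt n\,k^{\omega-3/2}\le n+k^{2\omega-3}$. For $k$ well above $n^{1/(2\omega-3)}$, our bound is not nearly linear. Still, for every $k$ it is at most $\tOrd(R/\sigma)$ times $ndk^{\omega-2}$, which is the cost given by \eqref{eq:mm} for computing the selected columns of $L$ when the selection is already known.

\section{Extension to the $L$-input setting}\label{sec:L}
Without the vectors, the only real difficulty lies at the roots. There we must estimate $L_{i,i}-\|Q_u^\top\phi_i\|^2$ with an error proportional to $\beta_u$. Sketching the second term gives an error proportional to $L_{i,i}$, which can be about $2^R$ times larger.

We instead estimate the diagonal of the Schur complement directly, by the estimator of Bekas et al.~\cite{BKS07} on random $k\times k$ principal submatrices. Its variance comes from the off-diagonal entries, so we first subtract a low-rank part, as in~\cite{BN22}. We obtain this part by conditioning on a random number of random items, a device familiar from global correlation rounding~\cite{RT12}.

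\begin{lem}\label{lem:diag}
Let $|S|\le k$, let $L[S]$ be non-singular, and put $E=L-L[:,S]L[S]^{-1}L[S,:]$. Let $\tau>0$, let $A$ be a set of $m$ items with $E_{i,i}\le\tau$ for all $i\in A$, and let $s\in[k]$. In $\Ord(mks^{\omega-2}+k^\omega)$ time, we can compute from the entries of $L$ random numbers $(X_i)_{i\in A}$ with $\Ex(X_i-E_{i,i})^2\le4\tau^2/s$.
\end{lem}
\begin{proof}
Draw $l_1,\dots,l_k$ independently and uniformly from $A$. For the analysis, set $E^{(0)}=E$ and
\[
 y_t=\frac{E^{(t-1)}[:,l_t]}{\sqrt{E^{(t-1)}_{l_t,l_t}+\tau}},\qquad E^{(t)}=E^{(t-1)}-y_ty_t^\top\qquad(t\in[k]).
\]
The Schur complement $E$ is positive semi-definite, and by the Cauchy--Schwarz inequality so is each $E^{(t)}$. For $i\in A$, this gives $\sum_t(y_t)_i^2\le\tau$. Each denominator is at most $\sqrt{2\tau}$, so $\sum_{t=1}^k(E^{(t-1)}_{i,l_t})^2\le2\tau^2$. Draw $p$ uniformly from $\{0,\dots,k-1\}$, and put $F=E^{(p)}$ and $Y=[y_1,\dots,y_p]$. Then $E=F+YY^\top$. Since $l_t$ is independent of $E^{(t-1)}$, taking expectations yields
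\[
 \Ex\sum_{j\in A}F_{i,j}^2\le\frac{2m\tau^2}{k}\qquad(i\in A).
\]
Independently, shuffle $A$ and cut it into $\lceil m/k\rceil$ groups of size at most $k$. Two distinct items share a group with probability at most $k/m$. Hence the group $I$ containing $i$ satisfies
\begin{equation}\label{eq:offdiag}
 \Ex\sum_{j\in I\setminus\{i\}}F_{i,j}^2\le2\tau^2 .
\end{equation}

Draw sign matrices $G\in\{\pm1\}^{p\times s}$ and $Z\in\{\pm1\}^{A\times s}$, and output
\[
 X_i=\frac1s\bigl\|Y[i,:]\,G\bigr\|^2+\frac1s\bigl\langle Z[i,:],\,F[i,I]\,Z[I,:]\bigr\rangle .
\]
Given $F$, $Y$, and the groups, the two terms are independent, and their means $\|Y[i,:]\|^2$ and $F_{i,i}$ sum to $E_{i,i}$. The first term has variance at most $2\tau^2/s$ by Proposition~\ref{prop:sketch}(i). The second is the average of $s$ independent copies of $F_{i,i}+\sum_{j\in I\setminus\{i\}}F_{i,j}z_iz_j$ with uniform signs $z_j$. Its variance is thus $\frac1s\sum_{j\in I\setminus\{i\}}F_{i,j}^2$. The error bound now follows from \eqref{eq:offdiag}.

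For the running time, let $\Lambda=(l_1,\dots,l_p)$, with repetitions kept, and let $C$ be the lower triangular Cholesky factor of $E[\Lambda]+\tau\,\mathrm{Id}$. The recursion above performs the first $p$ steps of Cholesky elimination on
\[
 \begin{bmatrix}E[\Lambda]+\tau\,\mathrm{Id}&E[\Lambda,:]\\ E[:,\Lambda]&E\end{bmatrix},
\]
so $Y=E[:,\Lambda]C^{-\top}$. We compute $L[S]^{-1}$, $E[\Lambda]$, and $C^{-1}$ in $\Ord(k^\omega)$ time, and never form $E$, $F$, or $Y$. For a group $I$, we expand $Y[I,:]G$ and $F[I]Z[I,:]$ using the formulas for $E$, $F$, and $Y$, and evaluate them from right to left. This takes $\Ord(1)$ products of a matrix of size at most $k\times k$ with a matrix of $s$ columns. By \eqref{eq:mm}, each of the $\lceil m/k\rceil$ groups costs $\Ord(k^2s^{\omega-2})$.
\end{proof}

\begin{thm}\label{thm:L}
In the $L$-input setting, there is an algorithm that takes $\Ord(k^2n)$ time and returns the greedy sequence with probability at least $1-n^{-2}$ on every instance. On a $\sigma$-smooth instance, its expected running time is $\tOrd\bigl(\frac R\sigma(nk^{\eta}+\sqrt n\,k^{\omega-3/2})k\bigr)$.
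\end{thm}
\begin{proof}
We run Algorithm~\ref{alg:main} in other coordinates. Represent $q_t$ by the vector $\hat q_t\in\R^k$ of its coefficients with respect to $\phi_{j_1},\dots,\phi_{j_t}$, padded with zeros, and define $\hat Q_u$ accordingly. When $t$ items have been selected, the vector $\hat\phi_i=(L_{j_1,i},\dots,L_{j_t,i},0,\dots,0)^\top\in\R^k$ can be read in $\Ord(k)$ time. For every $Q_u$ in use, we have $Q_u^\top\phi_i=\hat Q_u^\top\hat\phi_i$.

Thus the exact case of \textsc{Fill}, and its sketching case for non-roots, can be run with $\hat Q_u$ and $\hat\phi_i$. The exact case stores $\hat p_{u,i}=\hat Q_u\hat Q_u^\top\hat\phi_i$, the coefficient vector of $p_{u,i}$, and it uses $x_{u,i}=L_{i,i}-\|\hat Q_u^\top\hat\phi_i\|^2$ at a root. In place of Line~\ref{line:z}, we obtain $\|z\|^2$ from the exact entries by Observation~\ref{obs:decomp}. If $i$ becomes $j_t$, we set $\hat q_t=(e_t-\sum_a\hat p_{v_a,i})/\|z\|$, where $e_t$ is the $t$th unit vector.

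In the sketching case for a root $u$, we take the median of $\nu$ runs of Lemma~\ref{lem:diag} on the new items, with $S=\{j_1,\dots,j_{t_u}\}$, $\tau=\beta_u$, and $s=s_c<k$. If all earlier entries are accurate, then $u$ is live, so $E_{i,i}=r_i^{(t_u)}\le\beta_u$ as required. By Proposition~\ref{prop:sketch}(ii), each new entry is accurate with probability at least $1-\ee^{-\nu/8}$.

In all cases, \eqref{eq:fill} holds with $k$ in place of $d$. We cap the work at $k^2n$ operations. The proofs of Theorems~\ref{thm:fixed} and~\ref{thm:main} then apply with this substitution.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Number of kernel entries}
The following bound uses a hidden orthogonal item, in the spirit of the query lower bounds for low-rank approximation in~\cite{MW17}.

\begin{prop}\label{prop:entries}
For $k\ge9$, $n\ge2k$, and $d\ge k$, there is a $1$-smooth instance with $R=6$ that has the following property. Any algorithm that accesses only entries of $L$, and is correct with probability at least $2/3$ on every input, reads $\Omega(nk)$ entries of this instance in expectation.
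\end{prop}
\begin{proof}
Let $\phi_i$ be a positive multiple of the unit vector $e_{c_i}$, with the following independent choices. For $i<k$, set $c_i=i$ and draw $\log\|\phi_i\|^2$ uniformly from $[3,4]$. For $i\ge k$, draw $c_i$ uniformly from $[k-1]$ and $\log\|\phi_i\|^2$ uniformly from $[1,2]$. \textsc{Greedy} selects the items of $[k-1]$ and stops.

Fix $i\ge k$, and let $L'$ be the kernel obtained by changing the direction of $\phi_i$ to $e_k$. On $L'$, \textsc{Greedy} also selects $i$. The two kernels differ only at the positions $(i,j)$ and $(j,i)$ with $j\ne i$ and $c_j=c_i$. Run the algorithm on both with the same random choices, and put $m=\lfloor(k-1)/8\rfloor$. The run on $L'$ is independent of $c_i$. Hence its first $m$ queries in row or column $i$ hit a differing position with probability at most $1/8$.

If there is no such hit and the run on $L$ makes fewer than $m$ queries in row or column $i$, then the two runs coincide, and one of them errs. The run on $L$ therefore makes at least $m$ such queries with probability at least $1-\frac18-\frac23=\frac5{24}$. Summing over $i\ge k$ counts each query at most twice and gives $\Omega(nk)$.
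\end{proof}

In the $B$-input setting, \textsc{FastGreedy} and \textsc{LazyFastGreedy} see the instance only through kernel entries and spend $\Theta(d)$ time on each. Every correct method of this kind has smoothed running time $\Omega(knd)$, whatever rule it uses to postpone updates. Algorithm~\ref{alg:main} escapes this bound by taking inner products with combinations of many selected vectors.

\subsection{Dependence on the noise level}
High-precision problems in linear algebra often encode triangle detection~\cite{MNSUW18}. The same is true of \textsc{Greedy} when the noise is polynomially small or absent.

\begin{prop}\label{prop:triangle}
Consider a tripartite graph with parts $X,Y,Z$, where $|X|=|Y|=m\le|Z|$. In $\Ord(m|Z|)$ time, we can construct an instance with $n=m+|Z|$, $d=2m+1$, $k=m+1$, and $R=\Ord(\log(2m))$ whose last greedy item is a vertex of $Z$ that lies in the most triangles. This remains true if the squared lengths are multiplied by arbitrary factors in $[1,\ee^\sigma]$, where $\sigma=1/(25m^4)$.
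\end{prop}
\begin{proof}
Let $M\in\{0,1\}^{X\times Y}$ be the adjacency matrix between $X$ and $Y$. Let $a_i\in\{0,1\}^X$ and $b_i\in\{0,1\}^Y$ indicate the neighbors of $i\in Z$, so that $i$ lies in $\mu_i=a_i^\top Mb_i$ triangles. With $\varepsilon=1/(8m^3)$, define
\[
 \phi_x=2\sqrt m\,\bigl(e_x,\,-\varepsilon M^\top e_x,\,0\bigr)\quad(x\in X),\qquad
 \phi_i=\bigl(a_i,\,b_i,\,\sqrt{2m-\|b_i\|^2}\bigr)\quad(i\in Z).
\]
Each $\phi_x$ has squared distance at least $4m$ from the span of the other vectors indexed by $X$. Since $\|\phi_i\|^2\le3m$ and $3\ee^\sigma<4$, \textsc{Greedy} first selects all of $X$, with or without rescaling.

The orthogonal complement of these vectors is $\{(\varepsilon My,y,\lambda):y\in\R^Y,\lambda\in\R\}$. Put $y_i=b_i+\varepsilon M^\top a_i$. Projecting onto the complement gives, before rescaling,
\[
 r_i^{(m)}=2m-\|b_i\|^2+y_i^\top(\mathrm{Id}+\varepsilon^2M^\top M)^{-1}y_i .
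\]
Since $\|M\|\le m$, we have $0\le\|y_i\|^2-\|b_i\|^2-2\varepsilon\mu_i\le\varepsilon^2m^3$ and $\|y_i\|^2\le4m$. The quadratic form above lies between $(1-\varepsilon^2m^2)\|y_i\|^2$ and $\|y_i\|^2$. Therefore
\[
 \bigl|r_i^{(m)}-2m-2\varepsilon\mu_i\bigr|\le4\varepsilon^2m^3=\varepsilon/2 .
\]
All these residuals exceed $1$, so one more item is selected. If $\mu_i>\mu_j$, then $r_i^{(m)}-r_j^{(m)}\ge\varepsilon$, and thus $\log(r_i^{(m)}/r_j^{(m)})\ge\varepsilon/(3m)>\sigma$. Rescaling cannot reverse this order.
\end{proof}

Suppose that the factor $1/\sigma$ in Theorem~\ref{thm:main} could be removed, or replaced by a power of $\log(1/\sigma)$. We rescale the above instance at random so that it is $\sigma$-smooth, and test the last greedy item for a triangle. With $|Z|=m^2$, this would detect triangles in such graphs in $\tOrd(m^3)$ time, nearly linear in the size of their adjacency matrices.

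The same improvement of the schoolbook version would take $\tOrd(m^{3.5})$ time. Triangle detection on $N$ vertices splits into $\Ord(N)$ such problems with $m=\lceil\sqrt N\rceil$, so it could be solved in $\tOrd(N^{2.75})$ time without fast matrix multiplication. By the subcubic equivalence of triangle detection and Boolean matrix multiplication~\cite{VW18}, this would refute the conjecture that the latter has no truly subcubic combinatorial algorithm. We do not know whether the linear dependence on $1/\sigma$ is the best possible.

\end{document}
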